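# Optimal Stochastic Online Regression with General Loss Functions and Its Application to Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of online regression under general loss functions when the features are adversarial and the label noise is i.i.d. with an unknown law. Let the regression function lie in a class of size $2^d$, and let the loss $\ell$ be bounded and bowl-shaped, with no convexity or continuity. We prove the regret bound
$$\tilde O\Big(\sqrt T+d+d^{3/4}T^{1/4}\,V_\ell\big(\sigma\sqrt{d/T}\big)^{1/2}\Big),$$
where $\sigma$ is the scale of the noise and $V_\ell(s)$ is the quadratic variation of $\ell$ at mesh $s$. The usual $\sqrt{dT}$ rate thus becomes $\sqrt T+d$ for Lipschitz losses, and at most $\sqrt T+d^{3/4}T^{1/4}$ for every such loss and every noise law. One forecaster attains these bounds without knowing the loss or the noise. We prove a lower bound that matches up to logarithms, loss by loss, for all bowl-shaped losses that saturate within the range of the noise. It holds already for linear models. For convex Lipschitz losses, including quantile losses, we obtain regret $O(\sqrt T+d\log T)$ at the computational cost of ridge regression.

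## 1 Introduction

In online learning, the attainable regret is usually governed by the curvature of the loss (Cesa-Bianchi and Lugosi, 2006). With $d$ parameters and adversarial labels, the square loss allows regret of order $d\log T$ (Azoury and Warmuth, 2001). Losses without curvature lead to $\sqrt{dT}$. These include the absolute loss, the newsvendor loss, and the indicator that a prediction misses a given tolerance.

The stochastic setting keeps the features adversarial but generates the labels as $y_t=f^*(x_t)+\epsilon_t$. Zhao, Zhou, He and Gu (2023) showed that the optimal regret of linear regression in this setting is of order $\sigma^2d\log T$ for the square loss. They extended the upper bound to the matching losses of generalized linear models and left general losses open. This leads to the question: *what is the optimal regret of stochastic online regression for a given loss function?*

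The known routes to a faster rate restore curvature by assumption, for example by bounding the noise density from below. We also ask *whether $\sqrt{dT}$ can be improved when nothing is assumed about the shape of the noise.*

We show that it can, and that the size of the improvement depends on the roughness of the loss. Define
$$V_\ell(s)=\sum_{j\in\mathbb Z}\big(\ell((j+1)s)-\ell(js)\big)^2. \tag{1.1}$$
For $T\ge d$ and a fixed noise scale $\sigma\ge8$, our results give the following rates.

| Loss $\ell(r)$ | $V_\ell(s)$ for small $s$ | Minimax regret, up to logarithms |
|---|---|---|
| Lipschitz (clipped absolute, clipped quantile, Tukey) | $s$ | $\sqrt T+d$ |
| $\min\{\lvert r\rvert^p,1\}$, $p\ge1/2$ | $s$, with a logarithm at $p=1/2$ | $\sqrt T+d$ |
| $\min\{\lvert r\rvert^p,1\}$, $0<p<1/2$ | $s^{2p}$ | $\sqrt T+d^{3/4+p/2}\,T^{1/4-p/2}$ |
| With a jump, such as $\mathbb 1(\lvert r\rvert\ge1)$ | $1$ | $\sqrt T+d^{3/4}T^{1/4}$ |

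### 1.1 Our Contributions

- **Upper bound.** We prove the bound in the abstract with high probability, for any finite class, any i.i.d. noise and adaptively chosen features (Theorem 4.1). The leading $\sqrt T$ term does not depend on the class. The algorithm issues a predictive distribution that does not depend on the loss. The result extends to generalized linear models (Corollary 4.3).
- **Lower bound.** We prove a matching bound for each saturating bowl-shaped loss (Theorem 5.1). In particular, the exponent $3/4$ and the transition at $p=1/2$ are intrinsic. To our knowledge, this is the first characterization of the regret as a function of the loss in this setting.
- **Efficient algorithm.** The general algorithm enumerates the class. For linear models and convex Lipschitz losses, follow-the-regularized-leader (FTRL) on corrected labels suffices (Theorem 6.1). Against $f^*$ itself, which is the comparator of Zhao et al. (2023), its regret is logarithmic for every such loss.

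**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. For a law $P$ on $\mathbb R$, we write $Pg=\int g\,dP$, and $P_w$ is the law of $\epsilon+w$ when $\epsilon\sim P$. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Fourier transforms use the kernel $e^{-2\pi i\xi x}$.

## 2 Related Work

**Fast rates in online regression.** Exp-concave losses admit logarithmic regret (Hazan et al., 2007). For the square loss, see also Zhao et al. (2023) and Chen et al. (2026). Without curvature of the loss, fast rates have been derived from Bernstein conditions (Koolen et al., 2016). For quantile and newsvendor losses they have been derived from lower bounds on the noise density (Ding et al., 2024; Shen et al., 2024). We assume neither.

**Regression with an unknown noise law.** Asymptotic adaptation to a smooth noise density is classical (Bickel, 1982). Compton and Valiant (2025) obtain finite-sample guarantees for location estimation by comparing square roots of interval probabilities. Compton and Schramm (2026) study the computational side of adaptive linear regression. Our distance between laws combines such square-root comparisons with the unions of intervals used in minimum-distance estimation (Devroye and Lugosi, 2001). Our pairwise test has the mean and variance properties that underlie $\rho$-estimation (Baraud et al., 2017). Running multiplicative weights on an antisymmetric game is also a known device (Dudík et al., 2015).

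**Decisions from residuals and forecasts.** Adding past residuals to a point prediction is a standard way to form scenarios (Ban et al., 2019). Mammen (1996) studies residual empirical processes in growing dimension, and the exponent $3/4$ is familiar from the remainder in the quantile expansion of Bahadur (1966). Both require smoothness of the noise. Forecasts that serve many losses are studied by Gopalan et al. (2022) and Kleinberg et al. (2023). Our main new step shows, for an arbitrary noise law, that a location error has only a second-order effect on the excess risk.

## 3 Preliminaries

### 3.1 Problem Setup

**Stochastic online regression.** The learner knows a class $\mathcal F$ containing $f^*$, and a horizon $T\ge3$. In round $t$, the environment chooses $x_t$ as any function of the past. The learner predicts $\hat y_t$, possibly at random, and then sees $y_t=f^*(x_t)+\epsilon_t$. The noise $\epsilon_t$ has an unknown law $P$ and is independent of everything before it. We write $\mathbb E_t$ for expectation given the past and $x_t$.

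**Condition 3.1 (Noise scale).** The number $\sigma>0$ is such that some interval of length $4\sigma$ has $P$-probability at least $1/2$.

Every law satisfies this for some $\sigma$, and variance at most $\sigma^2$ suffices. Atoms, heavy tails and a nonzero mean are allowed.

**Definition 3.2.** A loss $\ell:\mathbb R\to[0,1]$ is *bowl-shaped* if $\ell(0)=0$ and $\ell$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. It is *saturating* if also $\ell(r)=1$ for $|r|\ge1$.

For bounded labels, our upper bound also covers unbounded losses of this shape, after clipping and rescaling. Note that $V_\ell(s)\le2$ always.

**Loss and regret.** The learner pays $\ell(\hat y_t-y_t)$. Let $L(b)=\mathbb E\,\ell(b-\epsilon)$ and $\Delta(b)=L(b)-\inf L$. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Delta\big(\hat y_t-f^*(x_t)\big).$$
Its expectation is the excess loss over an optimal predictor that knows both $f^*$ and $P$. Since $\inf L\le L(0)$, it also bounds the expected regret against $f^*$.

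### 3.2 Comparison with Standard Approaches

Two examples motivate the algorithm. They are not used in the proofs. Take the absolute loss and a linear model whose features cycle through the coordinate vectors.

First, let the noise equal $\pm1$ with probabilities $1/2\pm\sqrt{d/T}/4$. Minimizing the empirical loss selects the wrong atom on a constant fraction of coordinates, which costs order $\sqrt{dT}$.

Second, let the noise be an equal mixture of an atom and a Gaussian. Least squares makes errors of order $\sqrt{d/t}$, and $\Delta$ is linear in these errors. Least squares followed by an offset again costs order $\sqrt{dT}$.

A good learner must therefore locate $f^*$ using whichever parts of the noise law are informative, and pool all rounds to choose the offset.

## 4 Optimal Stochastic Online Regression with General Losses

Let $\mathcal F$ be finite and $\delta\in(0,1)$. Set
$$D=\log(|\mathcal F|T/\delta),\qquad k=\lceil D/\log T\rceil,\qquad \eta=1/256.$$
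Let $\mathcal S_k$ be the family of unions of at most $k$ intervals, where points and half-lines count as intervals. Define the translation-invariant metric
$$h(Q,Q')=\sup_{S\in\mathcal S_k}\big|\sqrt{Q(S)}-\sqrt{Q'(S)}\big|.$$
For finitely supported $Q,Q'$, fix a maximizing set $S$, the same for both orders of the pair. With $a=\sqrt{Q(S)}$ and $b=\sqrt{Q'(S)}$, the score of $Q$ against $Q'$ is
$$\psi(Q,Q';y)=\frac{a-b}{a+b}\Big(\mathbb 1(y\in S)-\frac{a^2+b^2}{2}\Big),$$
with $0/0=0$. It lies in $[-1,1]$ and is antisymmetric in $(Q,Q')$.

> **Algorithm 1 (Residual Tournament).** Write $r_s^f=y_s-f(x_s)$. Predict $0$ in round 1. For $t_0=2,4,8,\dots$, run the following epoch.
>
> Let $\hat P^f$ be the empirical law of $(r_s^f)_{s<t_0}$, and let $\pi_{t_0}$ be uniform on $\mathcal F$. For $t=t_0,\dots,\min\{2t_0-1,T\}$:
>
> 1. Observe $x_t$ and draw $f_t\sim\pi_t$. The *forecast* is the empirical law of $(f_t(x_t)+r_s^{f_t})_{t_0\le s<t}$. If $t=t_0$, it is the point mass at $0$.
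> 2. Predict a value $\hat y_t$ that minimizes the expected loss under the forecast, to within $1/T$.
> 3. Observe $y_t$. Let $Q_t^f$ be $\hat P^f$ translated by $f(x_t)$, and update
> $$\Psi_t(f)=\sum_{g\in\mathcal F}\pi_t(g)\,\psi(Q_t^f,Q_t^g;y_t),\qquad \pi_{t+1}(f)=\pi_t(f)\big(1+\eta\Psi_t(f)\big).$$

By antisymmetry, $\pi_{t+1}$ is a probability vector. Only step 2 uses the loss, and no step uses $\sigma$.

### 4.1 Regret Upper Bound

**Theorem 4.1 (Regret of the Residual Tournament).** Let $\ell$ be bowl-shaped and let Condition 3.1 hold. With probability at least $1-\delta$,
$$\mathcal R(T)\le C\sqrt{T\log(T/\delta)}+C\log^4T\cdot\Big(D+D^{3/4}T^{1/4}\,V_\ell\big(\sigma\sqrt{D/T}\big)^{1/2}\Big).$$

**Corollary 4.2.** Let $|\mathcal F|\le2^d$, $1\le d\le T$ and $\delta=1/T$. For every bowl-shaped loss and every noise law,
$$\mathbb E\,\mathcal R(T)=\tilde O\big(\sqrt T+d^{3/4}T^{1/4}\big).$$
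If $\ell$ is absolutely continuous, then also
$$\mathbb E\,\mathcal R(T)=\tilde O\big(\sqrt T+d+d\sqrt\sigma\,\|\ell'\|_{L^2}\big).$$

These follow from $V_\ell\le2$ and from the Cauchy–Schwarz bound $V_\ell(s)\le s\|\ell'\|_{L^2}^2$.

### 4.2 Extension to Generalized Linear Models

**Corollary 4.3.** Let $f^*(x)=\phi(\langle\mu^*,x\rangle)$, where $\phi$ is known and $K$-Lipschitz, $\|\mu^*\|_2\le B$ and $\|x_t\|_2\le A$. Suppose a number $\tau\in(0,\sigma]$ is known such that $|L(b)-L(b')|\le1/T$ whenever $|b-b'|\le\tau$. Then some learner satisfies the bound of Theorem 4.1 with probability at least $1-2\delta$, with
$$D=d\log\Big(1+\frac{2KABT}{\tau\delta}\Big)+\log(T/\delta).$$

The dependence on $\tau$ is logarithmic. A polynomially small $\tau$ works for every noise law if $\ell$ is Hölder continuous. It works for every bowl-shaped loss if the noise has a polynomially bounded density. The link need not be monotone.

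### 4.3 Proof Outline of Theorem 4.1

We state three lemmas, proved in Appendix A, and deduce the theorem from them. We may assume $D\le T$, since $\mathcal R(T)\le T$. Define
$$\gamma=\sqrt{D/T},\qquad q(w)=h(P,P_w)^2+\gamma^2,\qquad \Lambda=\sqrt{\Big(1+\frac{V_\ell(\sigma\gamma)}{\gamma}\Big)\log T}+\frac1{\sqrt{k\gamma}}.$$
Note that $q(-w)=q(w)$ and $\Lambda\ge1$. Write $\ell=\ell_++\ell_-$, where $\ell_+(r)=\ell(\max\{r,0\})$ and $\ell_-(r)=\ell(\min\{r,0\})$ are monotone.

#### 4.3.1 Bounding the cost of a shift

**Lemma 4.4 (Shifts have second-order cost).** For all $\beta,w\in\mathbb R$,
$$\mathbb E\big(\ell_\pm(\beta+w-\epsilon)-\ell_\pm(\beta-\epsilon)\big)^2\le C\Lambda^2q(w), \tag{4.1}$$
$$|L(\beta+w)+L(\beta-w)-2L(\beta)|\le C\Lambda q(w). \tag{4.2}$$

The risk $L$ may be discontinuous. The lemma says that it behaves like a smooth function when a shift is measured by how easy it is to detect. Since $\Delta(\beta-w)\ge0$, (4.2) gives
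$$\Delta(\beta+w)\le2\Delta(\beta)+C\Lambda q(w). \tag{4.3}$$

#### 4.3.2 Bounding the location error

A constant can be moved between $f^*$ and the noise, so we measure errors up to a constant. At the start of an epoch, choose for each $f$ a number $c_f$ with
$$h(\hat P^f,P_{-c_f})\le\inf_{c\in\mathbb R}h(\hat P^f,P_{-c})+\gamma.$$
Within an epoch we condition on the earlier rounds, so $c_f$ is a constant. Put
$$w_t^f=f(x_t)-f^*(x_t)-c_f,\qquad J_t^f=\sum_{s=t_0}^{t-1}q(w_s^f).$$

**Lemma 4.5 (Location error).** With probability at least $1-\delta/3$, in every epoch,
$$\sum_t\mathbb E_{f\sim\pi_t}\,q(w_t^f)\le CD\qquad\text{and}\qquad\max_t\,\mathbb E_{f\sim\pi_t}J_t^f\le CD.$$

#### 4.3.3 Bounding the error of the empirical risk

Define
$$Z_t^f=\sup_\beta\Big|\sum_{s=t_0}^{t-1}\big(\ell(\beta+w_s^f-\epsilon_s)-L(\beta+w_s^f)\big)\Big|.$$

**Lemma 4.6 (Uniform deviation).** With probability at least $1-\delta/3$, for all $f$ and $t$,
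$$Z_t^f\le C\sqrt{(t-t_0)\log(T/\delta)}+C\Lambda(J_t^f+D).$$

The first term is shared by all $f$, so it carries no factor $\log|\mathcal F|$.

**Combining the lemmas.** Fix $f$ and a round with $m=t-t_0\ge1$, and drop the superscript $f$. If $f$ is drawn, the prediction is $f(x_t)+b$, where $b$ nearly minimizes $m^{-1}\sum_s\ell(b-r_s)$. Put $\hat\beta=b+c_f$. Then $\ell(b-r_s)=\ell(\hat\beta+w_s-\epsilon_s)$, and the regret of the round is $\Delta(\hat\beta+w_t)$.

Near-optimality of $\hat\beta$ and (4.3) give
$$\frac1m\sum_s\Delta(\hat\beta+w_s)\le\inf_\beta\frac1m\sum_s\Delta(\beta+w_s)+\frac{2Z_t}m+\frac1T\le\frac{C\Lambda J_t+2Z_t}{m}+\frac1T.$$
Apply (4.3) to pass from $\hat\beta+w_s$ to $\hat\beta$, and average over $s$. Apply it again to pass from $\hat\beta$ to $\hat\beta+w_t$. With Lemma 4.6, this yields
$$\Delta(\hat\beta+w_t)\le C\sqrt{\frac{\log(T/\delta)}m}+C\Lambda\Big(\frac{J_t+D}{m}+q(w_t)\Big).$$

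Now average over $f\sim\pi_t$ and use Lemma 4.5. One epoch, including its first round, contributes at most $C\sqrt{t_0\log(T/\delta)}+C\Lambda D\log T$. By Azuma's inequality, the draws of $f_t$ add at most $\sqrt{2T\log(3/\delta)}$ in total, with probability at least $1-\delta/3$. Hence
$$\mathcal R(T)\le C\sqrt{T\log(T/\delta)}+C\Lambda D\log^2T.$$
The definitions of $\Lambda$ and $k$ give
$$\Lambda D\le\sqrt{\log T}\,\big(D+D^{3/4}T^{1/4}V_\ell(\sigma\gamma)^{1/2}+(DT)^{1/4}\big).$$
Finally, the AM–GM inequality and $D\ge\log T$ give $(DT)^{1/4}\log^{5/2}T\le\sqrt{T\log T}+D\log^4T$. This proves Theorem 4.1. ∎

## 5 Lower Bound

Let $\mathcal F_u=\{\langle\mu,\cdot\rangle:\mu\in\{0,u\}^d\}$, and let the features cycle through the coordinate vectors. Define
$$R=\sup_{0<u\le\sigma}\ \inf_{\text{learner}}\ \sup_{f^*\in\mathcal F_u,\ P}\mathbb E\,\mathcal R(T),$$
where $P$ ranges over zero-mean laws on $[-\sigma,\sigma]$. These laws are $\sigma$-sub-Gaussian. The learner may know $\ell$, $\sigma$ and $u$.

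**Theorem 5.1 (Lower bound for each loss).** For every saturating bowl-shaped loss, every $\sigma\ge8$ and every $T\ge\max\{d,3\}$,
$$R\ge c\Big(\sqrt T+d+\frac{d^{3/4}T^{1/4}\,V_\ell\big(\sigma\sqrt{d/T}\big)^{1/2}}{\log^{3/2}T}\Big).$$

By Lemma A.1, replacing $D$ by $d$ in Theorem 4.1 changes only logarithmic factors. For these $\ell$ and $\sigma$, the minimax regret over classes of size $2^d$ is therefore
$$\tilde\Theta\Big(\sqrt T+d+d^{3/4}T^{1/4}\,V_\ell\big(\sigma\sqrt{d/T}\big)^{1/2}\Big),$$
uniformly in $\ell$ and $\sigma$. For Hölder losses, Corollary 4.3 gives the same rate for the full linear class with $A=1$ and $B=\sigma\sqrt d$.

*Proof of Theorem 5.1.* Let $\varphi=1-\ell$, which vanishes outside $(-1,1)$. Put $U_P(b)=\mathbb E\,\varphi(b-\epsilon)$ and
$$G(P,u)=\sup_bU_P(b)-\sup_b\tfrac12\big(U_P(b)+U_P(b-u)\big).$$

**Step 1: two-point bounds.** Let $P$ be supported on $[-\sigma/2,\sigma/2]$, let $0<u\le\sigma$, and let $1\le M\le\sqrt{T/d}$. We claim that
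$$H(P,P_u)\le C_0/M\quad\Longrightarrow\quad R\ge c\,dM^2G(P,u), \tag{5.1}$$
where $c$ depends only on $C_0$.

This is Assouad's argument. Center $P$, which changes neither $H$ nor $G$, and draw $\mu^*$ uniformly from $\{0,u\}^d$. Consider the $j$-th visit to a coordinate, with the other coordinates fixed. The two possible laws of the history are within total variation distance $\sqrt{j-1}\,C_0/M$. Any prediction has regret at least $G$ on average over the two hypotheses. So each of the first $\min\{\lfloor T/d\rfloor,1+\lfloor M^2/(4C_0^2)\rfloor\}$ visits costs at least $G/2$ in expectation. This proves (5.1).

Taking zero noise, $u=2$ and $M=1$ gives $R\ge cd$.

Next take $\mu^*=0$, and let $P^\pm$ put masses $(\frac13\mp\alpha,\frac13\pm2\alpha,\frac13\mp\alpha)$ on $(-2,0,2)$. A prediction in $(-1,1)$ has regret at least $3\alpha$ under $P^-$. Any other prediction has regret at least $3\alpha$ under $P^+$. For $\alpha=c/\sqrt T$ with $c$ small, the two laws of the history are within total variation distance $1/2$. Hence $R\ge c\sqrt T$.

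In the remaining steps, set $N=\sqrt{T/d}$ and $s=\sigma/N$. We must show
$$d\sqrt{NV_\ell(s)}\le CR\log^{3/2}T. \tag{5.2}$$
Let $a(x)$ equal $1$ for $|x|\le\sigma/4$, equal $0$ for $|x|\ge\sigma/2$, and be linear in between.

**Step 2: noise that resonates with the loss.** For $u>0$ define
$$\chi=2\varphi-\varphi(\cdot+u)-\varphi(\cdot-u),\qquad \omega_2(u)=\|\chi\|_{L^2},\qquad \omega_1(u)=\|\varphi(\cdot+u)-\varphi\|_{L^2}.$$
We show that
$$R\ge c\,d\sqrt\sigma\,\omega_2(u)/u\qquad\text{for }s\le u\le\sigma/8. \tag{5.3}$$
Since $R\ge cd$, we may assume $\sqrt\sigma\,\omega_2(u)/u\ge2$.

Let $P^0$ have density $p^0=a^2/Z$, where $Z=\int a^2\in[\sigma/2,\sigma]$. Let $P$ have density
$$p(x)=p^0(x)+\lambda\chi(-x),\qquad\lambda=\frac{u}{\sigma^{3/2}\omega_2(u)}.$$
This is a density. Indeed, $\chi$ integrates to zero, it is supported where $a=1$, and $\lambda|\chi|\le2\lambda\le1/\sigma\le1/Z$.

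We have $H^2(P^0,P^0_u)\le u^2\int(a')^2/Z\le16u^2/\sigma^2$. Also,
$$H^2(P,P^0)\le\int\frac{(p-p^0)^2}{p^0}=Z\lambda^2\omega_2(u)^2\le\frac{u^2}{\sigma^2}.$$
The triangle inequality gives $H(P,P_u)\le6u/\sigma$.

Write $U_P=U_{P^0}+\lambda W$. The function $U_{P^0}$ is maximized at $0$, because $p^0$ is maximal on all of $[-1,1]$. By Plancherel's identity,
$$W(b)=\int\varphi(b+x)\chi(x)\,dx=\int4\sin^2(\pi\xi u)\,|\hat\varphi(\xi)|^2e^{2\pi i\xi b}\,d\xi.$$
Averaging $W(b)$ and $W(b-u)$ multiplies the integrand by a factor of modulus $|\cos(\pi\xi u)|$. Using $\sup U_P\ge U_P(0)$ and $1-|\cos|\ge\frac12\sin^2$, we get
$$G(P,u)\ge\lambda\int2\sin^4(\pi\xi u)\,|\hat\varphi(\xi)|^2\,d\xi=\frac{\lambda\,\omega_2(u)^2}{8}.$$
Now (5.1) with $M=\sigma/u$ proves (5.3).

**Step 3: from second differences to quadratic variation.** The parallelogram law gives $4\omega_1(u)^2=\omega_1(2u)^2+\omega_2(u)^2$, that is,
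$$\frac{\omega_1(u)^2}{u^2}=\frac{\omega_1(2u)^2}{(2u)^2}+\frac{\omega_2(u)^2}{4u^2}.$$
Iterate over $u=s,2s,4s,\dots$ until $u>\sigma/8$. This takes $O(\log T)$ steps. At the final value, $\sigma\omega_1(u)^2/u^2\le C$, because $\omega_1^2\le4$. By (5.3) and $R\ge cd$,
$$d\sqrt\sigma\,\omega_1(s)/s\le CR\sqrt{\log T}. \tag{5.4}$$

The modulus $\omega_1(s)$ misses any narrow peak of $\varphi$ at the origin, so we split that peak off. Put
$$\theta=\min\{\ell(s),\ell(-s)\},\qquad\varphi_0=\min\{\varphi,1-\theta\},\qquad\varphi_1=\varphi-\varphi_0.$$
Then $\varphi_1$ vanishes outside $(-s,s)$ and $\varphi_1(0)=\theta$. Let $V_0$ be the sum (1.1) for $\varphi_0$ at mesh $s$. We have
$$\sqrt{V_\ell(s)}\le\sqrt{V_0}+\sqrt2\,\theta. \tag{5.5}$$
With $v_{\pm j}=\varphi(\pm js)-\varphi(\pm(j+1)s)$ for $j\ge1$,
$$V_0=(\varphi(s)-\varphi(-s))^2+\sum_{j\ge1}(v_j^2+v_{-j}^2).$$
For $x\in[(j-1)s,js]$, monotonicity gives $v_j\le\varphi(x)-\varphi(x+2s)$, and the negative side is symmetric. For $x\in[-2s,-s]$,
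$$|\varphi(s)-\varphi(-s)|\le|\varphi(x+3s)-\varphi(x)|+v_1+v_{-1}.$$
Square and integrate these inequalities, and use $\omega_1(ns)\le n\omega_1(s)$. This gives $sV_0\le C\omega_1(s)^2$. By (5.4),
$$d\sqrt{NV_0}\le CR\sqrt{\log T}. \tag{5.6}$$

**Step 4: the peak.** Let $C_1$ be a large constant. If $\theta\le C_1(\sqrt{V_0}+N^{-1/2})\log T$, then (5.2) follows from (5.5), (5.6) and $R\ge cd$. Assume the opposite. As $\theta\le1$, this forces $N\ge32$, so $4s\le\sigma/8$.

We first find $u\in[2s,4s]$ for which the periodic function $\Phi_0(b)=\sum_j\varphi_0(b-ju)$ has oscillation at most $\theta/4$. Write $\varphi_0=F_--F_+$, where
$$F_-(x)=\varphi_0(\min\{x,0\}),\qquad F_+(x)=\varphi_0(0)-\varphi_0(\max\{x,0\}).$$
These functions are nondecreasing, and their Stieltjes measures $\nu_\pm$ both have mass $1-\theta$. An increment of $F_\pm$ lies between the $\nu_\pm$-masses of the corresponding open and closed intervals. Apply Lemma C.3 to $\nu_\pm$ modulo $u$. The main terms cancel, so
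$$\operatorname{osc}\Phi_0\le\frac CT+C\sum_\pm\sum_{n=1}^T\frac{|\hat\nu_\pm(n/u)|}{n}.$$
Draw $\xi=1/u$ uniformly from $[1/(4s),1/(2s)]$. Its density is at most $Cs\,(\sin(\pi s\xi)/(\pi s\xi))^2$, whose Fourier transform is $C(1-|z|/s)_+$. Therefore
$$\mathbb E|\hat\nu_\pm(n\xi)|^2\le C\iint\Big(1-\frac{n|x-y|}s\Big)_+d\nu_\pm\,d\nu_\pm\le C\sum_j\nu_\pm\big([js,(j+1)s)\big)^2\le CV_0.$$
So some $u$ has $\operatorname{osc}\Phi_0\le C(1/T+\sqrt{V_0}\log T)\le\theta/4$. Fix this $u$.

Let $P^0$ now put mass $a(ju)^2/Z$ on $ju$ for $j\in\mathbb Z$. The normalizer satisfies $cN\le Z\le CN$. Let $P$ be the mixture of $P^0$, with weight $1-\lambda$, and the point mass at $0$, with weight $\lambda=N^{-3/2}$. Then
$$H^2(P^0,P^0_u)\le\frac{8u}{\sigma Z}\le\frac C{N^2},\qquad H^2(P,P^0)\le\lambda^2Z\le\frac C{N^2}.$$
Hence $H(P,P_u)\le C/N$.

Put $\Phi(b)=\sum_j\varphi(b-ju)$. For every $b$,
$$U_P(b)\le(1-\lambda)\Phi(b)/Z+\lambda\varphi(b).$$
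For $|b|\le u/2$, equality holds and $\Phi(b)=\Phi_0(b)+\varphi_1(b)$. Any such $b$ with $\Phi(b)\ge\Phi(0)$ has $\varphi_1(b)\ge3\theta/4$, and so $\varphi(b)\ge1-\theta/4$. Taking a maximizing sequence for $\Phi$ among these points gives
$$\sup U_P\ge(1-\lambda)\sup\Phi/Z+\lambda(1-\theta/4).$$
On the other hand, one of $b$ and $b-u$ always lies outside $(-s,s)$. So $\frac12(\varphi(b)+\varphi(b-u))\le1-\theta/2$ for all $b$, and $G(P,u)\ge\lambda\theta/4$.

By (5.1) with $M=N$, we get $R\ge c\,d\sqrt N\,\theta$. Together with (5.5) and (5.6), this proves (5.2). ∎

**Remark 5.2.** Theorem 4.1 needs a common noise law. If each coordinate may have its own law $P^+$ or $P^-$, then Step 1 applies to each coordinate separately. The regret against the optimal predictor is then $\Omega(\sqrt{dT})$ for every saturating loss.

## 6 Application to Quantile Regression and Other Convex Losses

### 6.1 Problem Setup

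Let $f^*(x)=\langle\mu^*,x\rangle$ with $\mu^*\in\mathbb R^d$, $\|\mu^*\|_2\le B$ and $\|x_t\|_2\le A$. In this section $\ell$ is any convex $1$-Lipschitz function. The noise may be heteroscedastic: we assume only that $\mathbb E_t\epsilon_t=0$ and $\mathbb E_t\epsilon_t^2\le\sigma^2$.

### 6.2 The Proposed Algorithm

We let the square loss supply the curvature that $\ell$ lacks. Combining losses that share a slope is the idea behind composite quantile regression (Zou and Yuan, 2008). Here it amounts to running the FTRL algorithm of Zhao et al. (2023) on corrected labels.

> **Algorithm 2 (FTRL with corrected labels).** The input is a radius $\rho\ge0$. Set $d_T=d\log(1+T/d)$, $\alpha=\sigma+AB/\sqrt{d_T}$, $\hat\mu_1=0$ and $b_1=0$. In round $t$:
>
> 1. Predict $\hat y_t=\langle\hat\mu_t,x_t\rangle+b_t$.
> 2. Observe $y_t$, take $g_t\in\partial\ell(\hat y_t-y_t)$, and set $\tilde y_t=y_t-\alpha g_t$.
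> 3. Let $\hat\mu_{t+1}$ minimize $F_t(\mu)=A^2\|\mu\|_2^2+\sum_{s\le t}(\langle\mu,x_s\rangle-\tilde y_s)^2$.
> 4. Let $b_{t+1}$ be the projection of $b_t-\rho g_t/\sqrt T$ onto $[-\rho,\rho]$.

Each round takes $O(d^2)$ arithmetic operations.

### 6.3 Theoretical Results

**Theorem 6.1 (Regret for convex losses).** For every $b\in[-\rho,\rho]$, Algorithm 2 satisfies
$$\mathbb E\sum_{t=1}^T\big[\ell(\hat y_t-y_t)-\ell(f^*(x_t)+b-y_t)\big]\le\rho\sqrt T+4\sigma d_T+5AB\sqrt{d_T}.$$

**Remark 6.2.** With $\rho=0$, the regret against $f^*$ is logarithmic for every convex Lipschitz loss.

**Remark 6.3.** Take i.i.d. noise and the quantile loss at level $p$, which is also the newsvendor loss. By Chebyshev's inequality, an optimal offset lies within $\rho=\sigma/\sqrt{\min\{p,1-p\}}$ of zero. For fixed $p$, the expected regret against the true conditional quantile is therefore $O(\sigma\sqrt T+\sigma d_T+AB\sqrt{d_T})$. No assumption on a noise density or on the covariance of the features is needed.

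## 7 Conclusion and Future Work

With i.i.d. noise, the regret of online regression splits into two parts. Learning the offset costs $\sqrt T$, independently of the class. Learning the regression function has a cost governed by the quadratic variation of the loss. One forecaster attains this rate for all bowl-shaped losses, and the rate is optimal up to logarithms for each saturating one.

We have not optimized the logarithmic factors. The lower bound assumes that the noise range exceeds the width of the loss, and we have not determined the rate for smaller noise. It also remains open whether the optimal rate for discontinuous losses can be attained in time polynomial in $d$.

## A Proofs from Section 4

### A.1 Proof of Lemma 4.4

**Lemma A.1.** For all $w,s>0$, we have $V_\ell(w)\le4\lceil w/s\rceil V_\ell(s)$.

*Proof.* Since $V_\ell=V_{\ell_+}+V_{\ell_-}$, it suffices to treat a monotone function. Let $s'=\lceil w/s\rceil s\ge w$. The cells of mesh $w$ whose left endpoints lie in $[is',(i+1)s')$ are contained in $[is',(i+2)s']$. Their squared increments sum to at most the squared increment over that interval. Summing over $i$ gives $V(w)\le4V(s')$. By Cauchy–Schwarz, $V(s')\le\lceil w/s\rceil V(s)$. ∎

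**Lemma A.2.** Let $g=g_1-g_2\ge0$, where $g_1,g_2:\mathbb R\to[0,1]$ are monotone in the same direction. For any law $Q$, with $h=h(P,Q)$,
$$Qg\le2Pg+6h^2, \tag{A.1}$$
$$|Pg-Qg|\le2h\Big(\gamma+\sqrt{\log(1/\gamma)\,Pg^2}+\sqrt{2Pg/k}\Big)+3h^2. \tag{A.2}$$

*Proof.* By rounding $g_1,g_2$ down to a fine grid and passing to the uniform limit, we may assume that they take finitely many values. For $z\in[0,1]$, the set $S_z=\{g>z\}$ is then a union of finitely many, say $n_z$, maximal intervals. The integral $\int_0^1n_z\,dz$ equals the leftmost value of $g$ plus the sum of its upward jumps. It is therefore at most $2$.

Split $S_z$ into $m_z\le1+n_z/k$ disjoint members of $\mathcal S_k$. The triangle inequality in $\mathbb R^{m_z}$ gives $|\sqrt{P(S_z)}-\sqrt{Q(S_z)}|\le h\sqrt{m_z}$. Hence
$$Q(S_z)\le2P(S_z)+2m_zh^2,\qquad|P(S_z)-Q(S_z)|\le2h\sqrt{m_zP(S_z)}+m_zh^2.$$
Since $\int_0^1m_z\,dz\le3$, integrating the first inequality proves (A.1).

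For (A.2), use $\sqrt{m_z}\le1+\sqrt{n_z/k}$. Cauchy–Schwarz gives $\int_0^1\sqrt{n_zP(S_z)}\,dz\le\sqrt{2Pg}$, and also
$$\int_0^1\sqrt{P(S_z)}\,dz\le\gamma+\Big(\int_\gamma^1\frac{dz}z\Big)^{1/2}\Big(\int_0^1zP(S_z)\,dz\Big)^{1/2}.$$
The last integral equals $Pg^2/2$. ∎

*Proof of Lemma 4.4.* We may take $w>0$. Put $h=h(P,P_w)$, $q=q(w)$ and
$$g(x)=|\ell_\pm(\beta+w-x)-\ell_\pm(\beta-x)|.$$
A half-open interval $I$ of length $w$ is the difference between a half-line and its translate by $w$. Therefore
$$P(I)\le2h. \tag{A.3}$$
Decomposing $\ell_\pm$ into its level sets writes $g$ as an average of indicators of such intervals or of the empty set. So $Pg\le2h$.

If $\beta-x\in[jw,(j+1)w)$, then $g(x)\le|\ell_\pm((j+2)w)-\ell_\pm(jw)|$. By (A.3), it follows that $Pg^2\le8hV_\ell(w)$.

Condition 3.1 and (A.3) give $1/2\le2h(4\sigma/w+1)$. If $h\le1/8$, this implies $w\le32\sigma h$, and Lemma A.1 yields
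$$Pg^2\le Ch(1+h/\gamma)V_\ell(\sigma\gamma)\le Cq\,V_\ell(\sigma\gamma)/\gamma.$$
If $h>1/8$, then $Pg^2\le1\le64q$. In both cases,
$$Pg^2\le C\big(1+V_\ell(\sigma\gamma)/\gamma\big)\,q. \tag{A.4}$$
This proves (4.1).

The contribution of $\ell_\pm$ to the second difference in (4.2) has absolute value $|Pg-P_wg|$. We apply (A.2), using (A.4), $Pg\le2h$ and $\log(1/\gamma)\le\log T$:
$$|Pg-P_wg|\le Cq\sqrt{\big(1+V_\ell(\sigma\gamma)/\gamma\big)\log T}+\frac{4h^{3/2}}{\sqrt k}.$$
Since $q\ge\gamma^2$, we have $h^{3/2}\le q^{3/4}\le q/\sqrt\gamma$. This proves (4.2). ∎

### A.2 Proof of Lemma 4.5

**Lemma A.3.** Let $y$ have any law $Y$, and put $e=h(Q,Y)$ and $e'=h(Q',Y)$. Then
$$\mathbb E\,\psi(Q,Q';y)\le-e^2/8+6e'^2,\qquad\mathbb E\,\psi(Q,Q';y)^2\le8(e^2+e'^2).$$

*Proof.* Let $S,a,b$ be as in the definition of $\psi$. Put $v=|a-b|=h(Q,Q')$ and $r=\sqrt{Y(S)}$. Since $|r-b|\le e'$, we have $|r^2-b^2|\le2be'+e'^2$. Thus
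$$\mathbb E\psi=-\frac{v^2}2+\frac{a-b}{a+b}(r^2-b^2)\le-\frac{v^2}2+2ve'+e'^2\le-\frac{v^2}4+5e'^2.$$
The triangle inequality gives $v^2\ge e^2/2-e'^2$, which proves the first claim. For the second, use $r^2\le2b^2+2e'^2$ and $v\le e+e'$:
$$\mathbb E\psi^2\le\Big(\frac{a-b}{a+b}\Big)^2\Big(r^2+\frac{a^2+b^2}2\Big)\le\frac52v^2+2e'^2\le8(e^2+e'^2).\qquad∎$$

*Proof of Lemma 4.5.* Fix an epoch and let $\delta'=\delta/(9T)$. All sums start at $t_0$. Define
$$e_t(f)=h\big(Q_t^f,P_{f^*(x_t)}\big),\qquad\bar e_t^2=\mathbb E_{f\sim\pi_t}e_t(f)^2.$$
Lemma A.3, antisymmetry and Jensen's inequality give
$$\bar e_t^2/8-6e_t(f)^2\le\mathbb E_t\Psi_t(f)\le-e_t(f)^2/8+6\bar e_t^2,\qquad\mathbb E_t\Psi_t(f)^2\le8\big(e_t(f)^2+\bar e_t^2\big). \tag{A.5}$$

The law $\hat P^{f^*}$ is the empirical law of $t_0-1$ samples from $P$, and $e_t(f^*)=h(\hat P^{f^*},P)$. The epoch has at most $t_0$ rounds, and $k\log T\le2D$. By Lemma C.1, with probability at least $1-\delta'$,
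$$\sum_te_t(f^*)^2\le CD. \tag{A.6}$$

For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. With (A.5) and $\eta=1/256$, this gives
$$\mathbb E_t\big(1+\eta\Psi_t(f^*)\big)^{-1}\le\exp\big(-\eta\bar e_t^2/16+7\eta e_t(f^*)^2\big).$$
Hence
$$\frac{\pi_{t_0}(f^*)}{\pi_t(f^*)}\exp\Big(\eta\sum_{s<t}\big(\bar e_s^2/16-7e_s(f^*)^2\big)\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality it stays below $1/\delta'$ with probability at least $1-\delta'$. The prefactor is at least $1/|\mathcal F|$, so (A.6) yields
$$\sum_t\bar e_t^2\le CD. \tag{A.7}$$

The upper bound on $\mathbb E_t\Psi_t(f)$ in (A.5) shows that
$$\sum_f\pi_t(f)\exp\Big(\eta\sum_{s<t}\big(e_s(f)^2/8-6\bar e_s^2\big)\Big)$$
is also a nonnegative supermartingale starting at $1$. We apply Ville's inequality, Jensen's inequality and (A.7). Except with a further probability $\delta'$, for all $t$,
$$\mathbb E_{f\sim\pi_t}\sum_{s<t}e_s(f)^2\le CD. \tag{A.8}$$

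Finally, translation invariance gives $e_t(f)=h(\hat P^f,P_{-c_f-w_t^f})$. By the choice of $c_f$ and the triangle inequality, $h(P,P_{w_t^f})\le2e_t(f)+\gamma$. So $q(w_t^f)\le8e_t(f)^2+3\gamma^2$. Since $T\gamma^2=D$, the two claims follow from (A.7) and (A.8). A union bound over the epochs completes the proof. ∎

### A.3 Proof of Lemma 4.6

We treat $\ell_+$ and $\ell_-$ separately. Let $g_\beta(x)=\ell_\pm(\beta-x)$. This family is monotone in $\beta$.

Partition the values of $\beta$ into at most $T+1$ intervals according to $\lfloor T\cdot Pg_\beta\rfloor$. For each interval, let $g^-$ and $g^+$ be the pointwise infimum and supremum of $g_\beta$. Both are monotone, and both are pointwise limits of sequences $g_{\beta_n}$. By dominated convergence, $P(g^+-g^-)\le1/T$, and both functions inherit the bound (4.1). Let $\mathcal G$ be the set of these at most $2(T+1)$ functions. It depends only on $\ell$, $P$ and $T$.

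For $g\in\mathcal G$ and $f\in\mathcal F$, put $X_s=g(\epsilon_s-w_s^f)-g(\epsilon_s)$. Since $w_s^f$ is determined before $\epsilon_s$ is drawn,
$$g(\epsilon_s-w_s^f)-P_{-w_s^f}\,g=\big(g(\epsilon_s)-Pg\big)+\big(X_s-\mathbb E_sX_s\big).$$

The first term does not involve $f$. By Hoeffding's inequality and a union bound over $g$ and $t$, its sum over $t_0\le s<t$ is at most $C\sqrt{(t-t_0)\log(T/\delta)}$ in absolute value, except with probability $\delta/12$.

For the second term, $|X_s|\le1$ and $\mathbb E_sX_s^2\le C\Lambda^2q(w_s^f)$ by (4.1). Apply Lemma C.2 with $\lambda=1/\Lambda$, and take a union bound over $g$, $f$, $t$ and both signs. The sum is then at most $C\Lambda(J_t^f+D)$ in absolute value, except with probability $\delta/12$.

It remains to pass from $\mathcal G$ to all $g_\beta$. Since $g^-\le g_\beta\le g^+$, this costs at most $\sum_sP_{-w_s^f}(g^+-g^-)$. By (A.1) and $1/T\le\gamma^2$, that sum is at most $6J_t^f$. ∎

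### A.4 Proof of Corollary 4.3

Take a net of the parameter ball with radius $\tau\delta/(KAT)$. It gives a class $\mathcal F$ of size at most $(1+2KABT/(\tau\delta))^d$, and some $f^\circ\in\mathcal F$ satisfies $|f^\circ-f^*|\le\tau\delta/T$ on all admissible features. Run Algorithm 1 on $\mathcal F$ with labels $y_t+\zeta_t$, where the $\zeta_t$ are independent and uniform on $[0,\tau)$.

Put $\zeta_t'=(\zeta_t+f^*(x_t)-f^\circ(x_t))\bmod\tau$. This variable is uniform on $[0,\tau)$ and independent of $\epsilon_t$ and of the past. With probability at least $1-\delta$, the reduction modulo $\tau$ has no effect in any round. On that event, the run coincides with a run on the labels $f^\circ(x_t)+\epsilon_t+\zeta_t'$.

Theorem 4.1 applies to the latter run with noise scale $2\sigma$, and Lemma A.1 absorbs the factor $2$. The added noise changes the risk function by at most $1/T$, and so does replacing $f^\circ$ by $f^*$. The two regrets therefore differ by at most $3$. ∎

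## B Proofs from Section 6

*Proof of Theorem 6.1.* Define
$$u_t=\langle\hat\mu_t-\mu^*,x_t\rangle,\qquad\xi_t=\alpha g_t-\epsilon_t,\qquad\Sigma_t=A^2I+\sum_{s\le t}x_sx_s^\top,\qquad v_t=x_t^\top\Sigma_t^{-1}x_t.$$
We have $v_t\le1/2$. Also $v_t=1-\det\Sigma_{t-1}/\det\Sigma_t$, so $\sum_tv_t\le\log(\det\Sigma_T/\det\Sigma_0)\le d_T$.

The quadratic $F_t$ has Hessian $2\Sigma_t$, and its gradient at $\hat\mu_t$ is $2(u_t+\xi_t)x_t$. Therefore
$$\min F_t-\min F_{t-1}=(u_t+\xi_t)^2(1-v_t).$$
Sum over $t$ and use $\min F_T\le F_T(\mu^*)\le A^2B^2+\sum_t\xi_t^2$. This gives
$$\sum_t(u_t^2+2u_t\xi_t)\le A^2B^2+\sum_t(u_t+\xi_t)^2v_t\le A^2B^2+\sum_tu_t^2+2\sum_t\xi_t^2v_t.$$
The terms $u_t^2$ cancel, as in the self-bounding step of Zhao et al. (2023).

Now take expectations. We have $\mathbb E_t[u_t\epsilon_t]=0$ and $\mathbb E_t\xi_t^2\le(\alpha+\sigma)^2\le4\alpha^2$. Hence
$$\mathbb E\sum_tg_tu_t\le\frac{A^2B^2}{2\alpha}+4\alpha d_T\le4\sigma d_T+5AB\sqrt{d_T}.$$
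The standard bound for projected gradient descent gives $\sum_tg_t(b_t-b)\le\rho\sqrt T$. By convexity,
$$\ell(\hat y_t-y_t)-\ell(f^*(x_t)+b-y_t)\le g_tu_t+g_t(b_t-b).$$
Summing over $t$ proves the theorem. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Relative deviations).** Let $\hat P$ be the empirical law of $n$ independent samples from $P$. With probability at least $1-\delta$,
$$n\,h(\hat P,P)^2\le C\big(k\log(2n+1)+\log(8/\delta)\big).$$

This is the two-sided Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). We use that $\mathcal S_k$ picks out at most $(2n+1)^{2k}$ subsets of $2n$ points, and that $|\sqrt p-\sqrt{p'}|\le|p-p'|/\sqrt{\max\{p,p'\}}$.

**Lemma C.2.** Let $X_1,\dots,X_m$ be adapted with $|X_s|\le1$, and let $\lambda\in(0,1]$. With probability at least $1-\delta$,
$$\sum_s(X_s-\mathbb E_sX_s)\le\lambda\sum_s\mathbb E_sX_s^2+\frac{\log(1/\delta)}\lambda.$$

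*Proof.* For $|z|\le1$ we have $e^z\le1+z+z^2$. So $\exp\sum_s(\lambda X_s-\lambda\mathbb E_sX_s-\lambda^2\mathbb E_sX_s^2)$ has expectation at most $1$. Apply Markov's inequality. ∎

**Lemma C.3 (Erdős–Turán inequality; see Montgomery, 1994, Chapter 1).** Let $\nu$ be a positive measure of mass at most $1$ on $\mathbb R/\mathbb Z$. For every open or closed arc $I$ and every integer $M\ge1$,
$$\big|\nu(I)-|I|\,\nu(\mathbb R/\mathbb Z)\big|\le C\Big(\frac1M+\sum_{n=1}^M\frac{|\hat\nu(n)|}n\Big).$$
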